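# An Exponential Quantum Speedup for Estimating All Shapley Values of Games with Comparable Players

Claude

*Autonomous unpublished manuscript*

## Abstract

A Shapley explanation consists of $n$ numbers, one for each player. Existing quantum estimators gain quadratically in precision, but need at least $n$ evaluations of the game to control the total error. We show that a common kind of structure allows an exponential gain in $n$. Suppose that a game is monotonic, that its players can be ranked in some unknown order, and that its outcome is not settled by tiny or nearly complete coalitions. Then all Shapley values can be estimated with total ($\ell_1$) error $\epsilon$ from $O(\epsilon^{-2}\log^6(n/\epsilon))$ quantum queries, whereas classical algorithms need $\Omega(n)$. This covers every weighted voting game whose quota lies between, say, 1% and 99% of the total weight. More generally, a game built from $d$ rankings and with margin $\eta$ from the extremes takes $\tilde O(d/(\eta\epsilon^2))$ queries. We prove that the dependence on $d/\eta$ is optimal up to logarithmic factors.

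## 1 Introduction

A model that can be run but not inspected is often explained by dividing its output among its inputs. The standard division is the Shapley value [2, 3], which also measures the power of voters in a committee. Its cost is counted in evaluations of the model.

Burge, Barbeau and Garcia-Alfaro [1] estimate the Shapley value of one player to within $\epsilon$ using $O(1/\epsilon)$ quantum evaluations, where sampling uses $O(1/\epsilon^2)$. Weighted voting games are their main example. They close by asking whether the structure of particular games can give a larger advantage.

An explanation, however, involves every player. The Shapley values of a voting game sum to one, so the average value is $1/n$, and an error of $\epsilon$ per player says little in a large game. The meaningful requirement is that the errors *sum* to at most $\epsilon$. Under this requirement the general-purpose methods, classical or quantum, make at least $n$ evaluations.

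We remove this cost for games whose players are comparable. For a weighted voting game with a non-extreme quota, our algorithm finds all $n$ Shapley values with total error $\epsilon$ from $\tilde O(1/\epsilon^2)$ win-or-lose queries. Here and below, $\tilde O$ hides powers of $\log(n/\epsilon)$. The weights are arbitrary and unknown. In fact, weights need not exist: it is enough that the players can be ranked, or that the game is built from a few rankings. The speedup is in evaluations of the game, since writing down the answer already takes time $n$.

The algorithm lets the players arrive in a superposition of times. Binary search finds the moment at which the coalition starts to win, and the log-odds of that moment is written into a phase. The mean effect of one player's arrival time on this quantity is proportional to that player's Shapley value. Comparability keeps the variance of the effect small, because a player cannot remain decisive once a stronger player has arrived. One Fourier measurement then samples the effects of all players together.

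Section 2 fixes the definitions, and Section 3 lists games that satisfy them. Sections 4 and 5 develop the algorithm, whose errors are analyzed in Appendix A. Section 6 states the lower bounds, which are proved in Appendix B. Section 7 discusses earlier work, and Section 8 concludes.

## 2 Background

Table 1 collects the notation introduced in this section.

**Table 1: Notation for games**

| Symbol | Meaning |
|---|---|
| $(F,V)$ | Game with players $F=\{1,\dots,n\}$ and value function $V$ (Definition 1) |
| $\Phi_i$ | Shapley value of player $i$ (Definition 2) |
| $f(p)$, $\mu_i(p)$ | Mean value, and mean contribution of $i$, at density $p$, Equation (1) |
| $d$, $k(i)$ | Number of rankings, and best position of $i$ (Definition 3) |
| $\eta$ | Margin from the extremes (Definition 4) |

**Definition 1 (Monotonic game).** Let $n\ge2$. A *monotonic game* is a function $V:\mathcal P(F)\to[0,1]$ with $V(\emptyset)=0$, $V(F)=1$, and $V(S)\le V(S')$ whenever $S\subseteq S'$.

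The condition $V(F)=1$ only fixes the unit. A *query* is an application of
$$U_V|S\rangle|z\rangle=|S\rangle|z\oplus V(S)\rangle,$$
where $V(S)$ has finitely many binary digits. For voting games and binary classifiers the answer is a single bit, and this is the oracle used in [1].

**Definition 2 (Shapley value [3]).** With $\gamma(a,s)=1/\big((a+1)\binom as\big)$,
$$\Phi_i=\sum_{S\subseteq F\setminus\{i\}}\gamma(n-1,|S|)\,\big(V(S\cup\{i\})-V(S)\big).$$
An algorithm achieves *total error* $\epsilon$ if its output $\tilde\Phi$ satisfies $\sum_i|\tilde\Phi_i-\Phi_i|\le\epsilon$ with probability at least $2/3$.

A *$p$-random* subset contains each element independently with probability $p$. Let
$$f(p)=\mathbb E\,V(S),\qquad \mu_i(p)=\mathbb E\big[V(S\cup\{i\})-V(S\setminus\{i\})\big],\tag{1}$$
where $S$ is a $p$-random subset of $F$. Part (a) of the next lemma is Owen's formula [4].

**Lemma 1.** In a monotonic game:

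(a) $\Phi_i=\int_0^1\mu_i(p)\,dp$.

(b) $f'=\sum_i\mu_i$, $\;0\le\mu_i\le1$, and $|\mu_i'|\le n-1$.

(c) $\mu_i(p)-\mu_j(p)=\mathbb E[V(S\cup\{i\})-V(S\cup\{j\})]$, where $S$ is a $p$-random subset of $F\setminus\{i,j\}$.

*Proof.* Part (a) follows from the beta integral $\int_0^1p^s(1-p)^{a-s}dp=\gamma(a,s)$. For (b), the derivative in $p$ of an expectation over independent bits is the sum, over the bits, of the expected effect of switching that bit on. Apply this to $V$, and to the contribution of $i$, which is a $[0,1]$-valued function of $n-1$ bits. For (c), condition $\mu_i$ on the presence of $j$, condition $\mu_j$ on the presence of $i$, and subtract. ∎

**Definition 3 (Ranked game).** A *ranking* for a function $W:\mathcal P(F)\to\mathbb R$ is a list of distinct players such that
$$W(S\cup\{i\})\ge W(S\cup\{j\})$$
whenever $i$ precedes $j$ and $S$ contains neither. A monotonic game is *$d$-ranked* if
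$$V(S)=g\big(W_1(S),\dots,W_r(S)\big),$$
where:

- $g$ is nondecreasing in each argument;
- each $W_j$ is nondecreasing under inclusion;
- $F$ can be partitioned into $d_j$ rankings for $W_j$, with $d_1+\dots+d_r\le d$.

We write $k(i)$ for the smallest position that $i$ holds in any of these rankings.

Every monotonic game is $n$-ranked, so we assume $d\le n$. Summing reciprocal positions over all the rankings gives
$$\sum_{i\in F}\frac1{k(i)}\le d\,H_n,\qquad H_n=1+\frac12+\dots+\frac1n.\tag{2}$$

**Definition 4 (Moderate game).** For $0<\eta\le1$, a monotonic game is *$\eta$-moderate* if, for all $p\in[0,1]$,
$$f(p)\le p/\eta\qquad\text{and}\qquad 1-f(1-p)\le p/\eta.$$

Every monotonic game is $(1/n)$-moderate. The two parameters $d$ and $\eta$ thus grade all monotonic games. Our algorithm is never given $g$, the functions $W_j$, or the rankings.

## 3 Applications of Ranked Games

### 3.1 Weighted Voting Games

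Consider an assembly that keeps its vote allocation secret, but announces whether any proposed coalition would carry a motion. There are unknown weights $w_i\ge0$ and a quota $q>0$. We have $V(S)=1$ if $w(S)=\sum_{i\in S}w_i\ge q$, and $V(S)=0$ otherwise.

**Lemma 2.** A weighted voting game is $1$-ranked. If $\eta\,w(F)\le q\le(1-\eta)\,w(F)$, then it is $\eta$-moderate.

*Proof.* Listing the players by decreasing weight gives a ranking. Markov's inequality gives $f(p)\le p\,w(F)/q$. Applied to the absent players, it gives $1-f(1-p)\le p\,w(F)/(w(F)-q)$. ∎

A rule that combines $d$ such games by ANDs and ORs, such as a double majority, is $d$-ranked. By a union bound it is $(\eta/d)$-moderate.

The $1$-ranked games with values in $\{0,1\}$ are known as *complete* or *linear* simple games [6, 7]. They form a much larger class than the weighted games. To see this, take $w_i=i$, let coalitions heavier than $q$ win, and let lighter ones lose. Any choice of outcomes for the coalitions of weight exactly $q$ gives a $1$-ranked game. For some $q$ there are at least $2^n/n^2$ such coalitions, so most of these games have no short description.

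### 3.2 Explainability of Monotone Models

To explain a model with nonnegative inputs, let $V(S)$ be its normalized output when the features outside $S$ are set to zero. For binary classifiers this is the global explanation game of [1].

A nondecreasing function of $d$ nonnegative linear scores gives a $d$-ranked game. This includes every feedforward network with nonnegative weights and nondecreasing activations in which only $d$ units read the input. The depth and size of the remaining layers do not matter. The first-layer scores may also be replaced by maxima or other order statistics of the inputs.

## 4 Quantum Algorithm for Simultaneous Sensitivity Estimation

We first show how one phase evaluation of a function measures its sensitivity to all of its arguments.

Let $K=2^\ell$, and identify $\{1,\dots,K\}$ with the basis states of $\ell$ qubits. Consider an integer-valued function
$$A:\{1,\dots,K\}^n\to\{0,\dots,Q\}.$$
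Draw $u$ uniformly, and obtain $u^{(i)}$ by replacing $u_i$ with an independent copy $u_i'$. Set $\Delta_i=A(u)-A(u^{(i)})$.

Define
$$\theta_j=\frac{\pi(j+1/2)}{Q}\quad(0\le j<Q),\qquad Z=\frac1Q\sum_{j}\frac1{\sin\theta_j},\qquad \Pr[\theta=\theta_j]=\frac1{QZ\sin\theta_j}.\tag{3}$$
We have $\sin\theta_j\ge(2j+1)/Q$ when $\theta_j\le\pi/2$. By symmetry, it follows that $Z\le2+\ln Q$.

Draw $\theta$ according to (3), and prepare
$$K^{-n/2}\sum_u e^{2\mathrm i\theta A(u)}\,|u_1\rangle\cdots|u_n\rangle .$$
Apply a Hadamard gate to every qubit and measure. Put $X_i=0$ if register $i$ reads all zeros, and $X_i=Z/(2\sin\theta)$ otherwise.

**Theorem 1.** For every $i$,
$$\mathbb E X_i=\mathbb E|\Delta_i|\qquad\text{and}\qquad \mathbb E X_i^2\le\tfrac12Z^2\,\mathbb E\Delta_i^2 .$$

*Proof.* Fix $\theta$. The all-zero outcome projects register $i$ onto the uniform superposition, so its probability is
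$$\mathbb E_{(u_j)_{j\ne i}}\big|\mathbb E_{u_i}e^{2\mathrm i\theta A(u)}\big|^2=\mathbb E\cos(2\theta\Delta_i).$$
Hence $X_i\neq0$ with probability $2\,\mathbb E\sin^2(\theta\Delta_i)$.

For an integer $0\le x\le Q$, consider the Fejér kernel
$$\frac{\sin^2(x\theta)}{\sin^2\theta}=\sum_{a,b=0}^{x-1}e^{2\mathrm i(a-b)\theta}.$$
It is at most $x^2$. Its uniform average over the $\theta_j$ is $x$, since every term with $0<|a-b|<Q$ averages to zero. Therefore
$$\mathbb E X_i=\frac1Q\sum_j\mathbb E\,\frac{\sin^2(\theta_j\Delta_i)}{\sin^2\theta_j}=\mathbb E|\Delta_i|,$$
and
$$\mathbb E X_i^2=\frac{Z^2}2\sum_j\Pr[\theta=\theta_j]\;\mathbb E\,\frac{\sin^2(\theta_j\Delta_i)}{\sin^2\theta_j}\le\frac{Z^2}2\,\mathbb E\Delta_i^2.\qquad∎$$

Applying this procedure to $V$ itself is not enough. In a majority game, a player is decisive for a uniformly random coalition with probability $\Theta(n^{-1/2})$. That player's register would therefore be nonzero only once in $\Omega(\sqrt n)$ runs. We need a function on which each player has a small effect often, rather than a large effect rarely. The next section constructs one.

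## 5 Efficient Quantum Algorithm for All Shapley Values

Fix $0<\epsilon\le1$. Table 2 lists the quantities used by the algorithm.

**Table 2: Notation for the algorithm**

| Symbol | Meaning |
|---|---|
| $\ell,\ K,\ Q$ | $\ell=\lceil\log_2(2n^2/\epsilon)\rceil\ge3$, $\;K=2^\ell$, $\;Q=K^3$ |
| $p_t,\ \omega_t$ | $p_t=t/K$, and $\omega_t=1/(p_t(1-p_t))$ for $1\le t<K$ |
| $u_i$ | Arrival time of player $i$, in $\{1,\dots,K\}$ |
| $S_t$ | Coalition $\{i:u_i\le t\}$ present at time $t$ |
| $y$ | Target value, uniform in $(0,1]$ |
| $\tau$ | First time $t$ with $V(S_t)\ge y$ |
| $h(t)$ | An integer within distance $1$ of $K\sum_{s=t}^{K-1}\omega_s$, with $h(K)=0$ |

Up to an affine change, $h(t)$ approximates the log-odds of $p_t$. Its decrements $c_t=h(t)-h(t+1)$ are positive, and since $\omega_t\ge4$ they satisfy
$$c_t=K\omega_t\rho_t,\qquad|\rho_t-1|\le\frac1{2K}.\tag{4}$$
We also have
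$$H_n\le H_{K-1}\le\ell,\qquad\sum_{t=1}^{K-1}\omega_t=2KH_{K-1}\le2K\ell,\qquad Z\le3\ell.\tag{5}$$
In particular, $0\le h(t)\le2K^2\ell+1\le Q$.

> **Quantum Algorithm for All Shapley Values**
>
> **Input:** The oracle $U_V$, an error bound $\epsilon$, and a number of runs $N$.
>
> **Begin** with one $\ell$-qubit register per player, all in state $|0\rangle$. Classically draw $y$ uniformly from $(0,1]$, and draw $\theta$ according to (3).
>
> **Step 1:** Apply Hadamard gates to obtain the uniform superposition of arrival times $u$.
>
> **Step 2:** Compute $\tau$ by reversible binary search on $t$. Multiply the state by $e^{2\mathrm i\theta h(\tau)}$, and undo the search.
>
> **Step 3:** Apply Hadamard gates and measure. Set $Y_i=0$ if register $i$ reads all zeros, and $Y_i=Z/(4K^2\sin\theta)$ otherwise.
>
> **Repeat** $N$ times with fresh $y$ and $\theta$. Output the average $\tilde\Phi$ of the vectors $Y$.

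Binary search applies because $V(S_t)$ is nondecreasing in $t$ and $V(S_K)=1$. One run makes $2\ell$ queries, and forming each queried coalition takes $n$ comparisons of $\ell$-bit numbers.

For fixed $y$, a run is the procedure of Section 4 with $Y_i=X_i/(2K^2)$, applied to
$$A(u)=h(\tau)=\sum_{t=1}^{K-1}c_t\,\mathbf 1[V(S_t)\ge y].$$

Fix a player $i$. Let
$$\sigma_t=\mathbf 1\big[V(S_t\setminus\{i\})<y\le V(S_t\cup\{i\})\big]$$
indicate that $i$ is *decisive* at time $t$. Let $\chi_t$ indicate that exactly one of $u_i,u_i'$ is at most $t$. When $u_i$ is replaced by $u_i'$, all terms of $A$ that change do so in the same direction. Hence
$$|\Delta_i|=\sum_{t=1}^{K-1}c_t\,\chi_t\,\sigma_t.\tag{6}$$
The family $(\chi_t)$ is independent of the family $(\sigma_t)$. Averaging over $y$ as well as the arrival times, we have
$$\mathbb E\sigma_t=\mu_i(p_t),\qquad\mathbb E\chi_t=\frac2{\omega_t},\qquad\mathbb E\chi_s\chi_t=2p_s(1-p_t)\le\frac2{\omega_t}\quad(s\le t).\tag{7}$$

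The factor $\omega_t$ in $c_t$ cancels the one in $\mathbb E\chi_t$. What remains is a Riemann sum for Owen's integral.

**Theorem 2.** For every monotonic game and every player, $|\mathbb EY_i-\Phi_i|\le n/K$.

*Proof.* This is shown in Appendix A.1. ∎

The rankings enter the analysis through the following lemma. It says that a player in position $k$ is unlikely to stay decisive for much more than a $1/k$ fraction of the time.

**Lemma 3.** In a $d$-ranked game, for $s\le t$,
$$\mathbb E\,\sigma_s\sigma_t\le d\exp\Big(-\frac{(k(i)-1)(t-s)}K\Big).$$

*Proof.* For each $j\le r$, at least $k(i)-1$ players precede $i$ in its ranking for $W_j$. Suppose that, for every $j$, one of these players arrives during $(s,t]$, and call that player $i_j$. The set $S_s\setminus\{i\}$ contains neither $i$ nor $i_j$, so
$$W_j(S_t\setminus\{i\})\ \ge\ W_j\big((S_s\setminus\{i\})\cup\{i_j\}\big)\ \ge\ W_j(S_s\cup\{i\}).$$
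Since $g$ is nondecreasing, $V(S_t\setminus\{i\})\ge V(S_s\cup\{i\})$. This excludes $\sigma_s=\sigma_t=1$.

For a given $j$, the probability that no such player arrives is at most $(1-(t-s)/K)^{k(i)-1}$. A union bound over the $r\le d$ components completes the proof. ∎

**Theorem 3.** Let $B_i=\frac1K\sum_{t=1}^{K-1}\omega_t\,\mu_i(p_t)$. In a $d$-ranked, $\eta$-moderate game,
$$\mathbb EY_i^2\le Z^2\Big(\frac{7\ell B_i}{k(i)}+\frac1{K^2}\Big)\qquad\text{and}\qquad\sum_iB_i\le\frac{4\ell}\eta .$$

*Proof.* The two bounds are shown in Appendices A.2 and A.3. ∎

We can now prove the main result.

**Theorem 4.** On every $d$-ranked, $\eta$-moderate game, the algorithm with $N=\lceil108^2\,d\ell^5/(\eta\epsilon^2)\rceil$ estimates all $n$ Shapley values with total error $\epsilon$. The number of queries is
$$O\Big(\frac{d}{\eta\,\epsilon^2}\,\log^6\frac n\epsilon\Big).$$

*Proof.* By Theorem 2, $\sum_i|\mathbb EY_i-\Phi_i|\le n^2/K\le\epsilon/2$. By Theorem 3, the Cauchy–Schwarz inequality, (2) and (5),
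$$\sum_i\sqrt{\mathbb EY_i^2}\ \le\ Z\left(\sqrt{7\ell\,\sum_i\frac1{k(i)}\,\sum_iB_i}+\frac nK\right)\ \le\ 3\ell\left(\sqrt{\frac{28\,d\ell^3}\eta}+1\right)\ \le\ 18\sqrt{\frac{d\ell^5}\eta}.$$
The runs are independent, so
$$\mathbb E\sum_i|\tilde\Phi_i-\mathbb EY_i|\le\sum_i\sqrt{\mathbb EY_i^2/N}\le\epsilon/6.$$
No independence between players is needed here. By Markov's inequality, the sum inside the expectation exceeds $\epsilon/2$ with probability at most $1/3$. The number of queries is $2\ell N$. ∎

Lemma 2 gives the following consequence.

**Corollary 1.** Consider a weighted voting game with arbitrary unknown weights, and an unknown quota between $\eta\,w(F)$ and $(1-\eta)\,w(F)$. All its Shapley values can be estimated with total error $\epsilon$ from $O(\eta^{-1}\epsilon^{-2}\log^6(n/\epsilon))$ quantum queries.

With a single ranking, weaker players also receive finer estimates.

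**Corollary 2.** For a $1$-ranked, $\eta$-moderate game, $O(\eta^{-1}\epsilon^{-2}\log^6(n/\epsilon))$ queries suffice to ensure, with probability at least $2/3$, that $|\tilde\Phi_i-\Phi_i|\le\epsilon/k(i)$ for all $i$ simultaneously.

*Proof.* The ranking for $W_1$ is also a ranking for $V$. By Lemma 1(c), $B_i$ is nonincreasing along it, so $B_i\le4\ell/(\eta k(i))$. Theorem 3 then gives $\mathbb EY_i^2=O(\ell^4/(\eta k(i)^2))$.

By Chebyshev's inequality, an average of $O(\ell^4/(\eta\epsilon^2))$ runs is within $\epsilon/(2k(i))$ of $\mathbb EY_i$ with probability at least $3/4$. Take the coordinatewise median of $O(\log n)$ such averages, and apply a union bound over the players. The bias is at most $n/K\le\epsilon/(2k(i))$. ∎

## 6 Lower Bounds

The next theorem shows that the advantage is exponential, and that neither hypothesis of Theorem 4 can be dropped. All the hard games take values in $\{0,1\}$.

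**Theorem 5.**

(a) A classical randomized algorithm needs $\Omega(n)$ queries for total error $1/10$ on weighted voting games with $q=w(F)/2$.

(b) Let $\eta\le1/4$ and $1\le d\le n$. A quantum algorithm needs $\Omega(\min\{n,d/\eta\})$ queries for total error $1/(40\log_2(2d))$ on $d$-ranked, $\eta$-moderate games. For $d=1$ the hard games are weighted voting games.

(c) A quantum algorithm needs $\Omega(\sqrt{\log n})$ queries for total error $1/10$ on weighted voting games with $w(F)/4\le q\le3w(F)/4$.

*Proof.* The three parts are proved in Appendix B. ∎

For comparison, draw a target $y$ and a uniformly random order of the players. The *pivot* is the player whose arrival first brings the value to at least $y$. It has distribution $\Phi$ and can be found with $\lceil\log_2n\rceil$ queries. Sampling pivots, classically or coherently, gives the first and third rows of Table 3.

**Table 3: Queries for total error $\epsilon$**

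| Method | Queries |
|---|---|
| Classical pivot sampling | $O(n\log n/\epsilon^2)$ |
| Algorithm of [1], with error $\epsilon/n$ per player | $O(n^2/\epsilon)$ |
| Multidimensional amplitude estimation [5] of the pivot | $\tilde O(n/\epsilon)$ |
| Theorem 4 | $\tilde O(d/(\eta\epsilon^2))$ |

At the precision of Theorem 5(b), the quantum query complexity is therefore $\min\{n,d/\eta\}$, up to powers of $\log n$. For the voting games and precision of part (c), it is $(\log n)^{\Theta(1)}$. The classical complexity of that problem lies between $\Omega(n)$ and $O(n\log n)$.

## 7 Related Work

Classical estimators of Shapley values are mostly based on sampling [8]. For bounded games, Li, Yu and Low [9] obtain Euclidean error $\epsilon$ from $O(n/\epsilon^2)$ evaluations. Ushioda, Tanaka and Matsui [10] improve sampling in weighted voting games by exploiting the order of the players, which is available when the weights are given. Theorem 5(a) concerns the case where that order is hidden.

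The quantum estimator of Burge, Barbeau and Garcia-Alfaro [1] is our starting point. From it we take the oracle for voting games and the use of Riemann sums for the Shapley weights. General methods for estimating many means at once [5, 11] can be applied to the pivot distribution, but their cost for total error remains at least linear in $n$.

The closest results on voting rules come from learning theory. Belovs [12] identifies a hidden majority of $k$ equal voters with $O(k^{1/4})$ queries. Krivcenko, Nguyen and de Wolf [13] reduce this to $O(\log k)$. Their result already gives an exponential advantage for the Shapley values of that family, which are uniform on the hidden set. Their $O(\log(n/\epsilon))$-query algorithm for general threshold functions queries real vectors rather than coalitions. Theorem 4 uses coalitions only, and it covers arbitrary weights, unknown quotas and games without weights. It does not learn the game.

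Several of our tools have precedents. Estimating influences by Fourier sampling [14] appears in [15, 16], and reading all partial derivatives from one phase is Jordan's idea [17]. Section 4 is a variant of these methods, with a random frequency chosen to make the estimate unbiased. Jiang et al. [18] jointly estimate marginal values of a submodular function, with a query count logarithmic in $n$. Turning a yes-or-no oracle into a real-valued function by binary search, and then differentiating that function on a quantum computer, is used in convex optimization [19, 20]. The ingredients specific to this paper are the log-odds of the winning time, whose sensitivities are the Shapley values, and the variance bound obtained from Lemma 3.

## 8 Conclusion

The structure of a game can give far more than a quadratic quantum advantage. When the players are comparable and the game is moderate, a complete Shapley explanation takes polylogarithmically many quantum evaluations, against linearly many classical ones. For monotonic games in general, the ratio $d/\eta$ determines, up to logarithmic factors, how much of this advantage survives in the worst case.

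Two questions remain open. We do not know whether the factor $\epsilon^{-2}$ can be lowered to $\epsilon^{-1}$ while the dependence on $n$ stays polylogarithmic. Our binary search also relies on monotonicity, so explanations in which features push in opposite directions will need a further idea.

## References

[1] I. Burge, M. Barbeau, and J. Garcia-Alfaro. A Shapley value estimation speedup for efficient explainable quantum AI. arXiv:2412.14639, 2024.

[2] S. M. Lundberg and S.-I. Lee. A unified approach to interpreting model predictions. *Advances in Neural Information Processing Systems*, 30, 2017.

[3] L. S. Shapley. A value for $n$-person games. In *Contributions to the Theory of Games II*, 1953.

[4] G. Owen. Multilinear extensions of games. *Management Science*, 18(5), 1972.

[5] J. van Apeldoorn. Quantum probability oracles and multidimensional amplitude estimation. In *TQC*, 2021.

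[6] J. R. Isbell. A class of simple games. *Duke Mathematical Journal*, 25, 1958.

[7] A. D. Taylor and W. S. Zwicker. *Simple Games*. Princeton University Press, 1999.

[8] J. Castro, D. Gómez, and J. Tejada. Polynomial calculation of the Shapley value based on sampling. *Computers & Operations Research*, 36(5), 2009.

[9] W. Li, Y. Yu, and B. K. H. Low. Adalina: Adaptive linear approximation for the Shapley value and beyond. arXiv:2604.08438, 2026.

[10] Y. Ushioda, M. Tanaka, and T. Matsui. Monte Carlo methods for calculating Shapley–Shubik power index in weighted majority games. arXiv:2101.02841, 2021.

[11] A. Cornelissen, Y. Hamoudi, and S. Jerbi. Near-optimal quantum algorithms for multivariate mean estimation. arXiv:2111.09787, 2021.

[12] A. Belovs. Quantum algorithms for learning symmetric juntas via the adversary bound. arXiv:1311.6777, 2013.

[13] A. Krivcenko, T. Nguyen, and R. de Wolf. Fast quantum algorithms for learning linear threshold functions. arXiv:2609.40331, 2026.

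[14] E. Bernstein and U. Vazirani. Quantum complexity theory. *SIAM Journal on Computing*, 26(5), 1997.

[15] A. Atıcı and R. A. Servedio. Quantum algorithms for learning and testing juntas. *Quantum Information Processing*, 6(5), 2007.

[16] H.-W. Li and L. Yang. A quantum algorithm for approximating the influences of Boolean functions and its applications. arXiv:1409.1416, 2014.

[17] S. P. Jordan. Fast quantum algorithm for numerical gradient estimation. *Physical Review Letters*, 95:050501, 2005.

[18] Y. Jiang, X. Sun, P. Yao, Z. Ye, J. Zhang, and Z. Zhang. Quantum submodular maximization. arXiv:2610.04560, 2026.

[19] J. van Apeldoorn, A. Gilyén, S. Gribling, and R. de Wolf. Convex optimization using quantum oracles. *Quantum*, 4:220, 2020.

[20] S. Chakrabarti, A. M. Childs, T. Li, and X. Wu. Quantum algorithms and lower bounds for convex optimization. *Quantum*, 4:221, 2020.

[21] E. Farhi, J. Goldstone, S. Gutmann, and M. Sipser. Bound on the number of functions that can be distinguished with $k$ quantum queries. *Physical Review A*, 60:4331, 1999.

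[22] C. H. Bennett, E. Bernstein, G. Brassard, and U. Vazirani. Strengths and weaknesses of quantum computing. *SIAM Journal on Computing*, 26(5), 1997.

[23] G. Brassard, P. Høyer, M. Mosca, and A. Tapp. Quantum amplitude amplification and estimation. *Contemporary Mathematics*, 305, 2002.

[24] P. Høyer, J. Neerbek, and Y. Shi. Quantum complexities of ordered searching, sorting, and element distinctness. *Algorithmica*, 34(4), 2002.

## Appendix A: Error Analysis

### A.1 Error from the Partition

Apply Theorem 1 for each $y$, and average over $y$. With (4), (6) and (7), this gives
$$\mathbb EY_i=\frac1{2K^2}\sum_{t=1}^{K-1}c_t\cdot\frac2{\omega_t}\cdot\mu_i(p_t)=\frac1K\sum_{t=1}^{K-1}\rho_t\,\mu_i(p_t).$$
We compare this sum with $\Phi_i=\int_0^1\mu_i$, using Lemma 1(b). There are three sources of error.

- Replacing every $\rho_t$ by $1$ changes the sum by at most $1/(2K)$.
- Each term $\mu_i(p_t)/K$ differs from the integral over $[p_t,p_{t+1}]$ by at most $(n-1)/(2K^2)$.
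- The omitted interval $[0,p_1]$ contributes at most $1/K$.

The total is at most $(n+2)/(2K)\le n/K$. This proves Theorem 2. ∎

### A.2 Second Moment for One Player

By (4), $c_sc_t\le2K^2\omega_s\omega_t$. Squaring (6) and using (7),
$$\mathbb E\Delta_i^2\le2\sum_{s\le t}c_sc_t\,\mathbb E[\chi_s\chi_t]\,\mathbb E[\sigma_s\sigma_t]\le8K^2\sum_{s\le t}\omega_s\,\mathbb E[\sigma_s\sigma_t].$$
Theorem 1 therefore gives
$$\mathbb EY_i^2\le\frac{Z^2}{8K^4}\,\mathbb E\Delta_i^2\le\frac{Z^2}{K^2}\sum_{s=1}^{K-1}\omega_s\sum_{t=s}^{K-1}\mathbb E[\sigma_s\sigma_t].\tag{8}$$

Write $k=k(i)$, and split the inner sum at $t-s=6\ell K/k$. There are at most $7\ell K/k$ terms with $t-s\le6\ell K/k$. Each is at most $\mathbb E\sigma_s=\mu_i(p_s)$.

A term with $t-s>6\ell K/k$ can occur only if $k\ge2$, and then $k-1\ge k/2$. By Lemma 3, such a term is at most $de^{-3\ell}$. This is at most $K^{-3}$, because $d\le K$ and $e^3>2^4$.

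The inner sum is thus at most $(7\ell K/k)\,\mu_i(p_s)+K^{-2}$. Substituting in (8), and using (5) and $2\ell\le K$,
$$\mathbb EY_i^2\le Z^2\Big(\frac{7\ell B_i}k+\frac{2\ell}{K^3}\Big)\le Z^2\Big(\frac{7\ell B_i}k+\frac1{K^2}\Big).$$
This is the first bound of Theorem 3. ∎

### A.3 Sum over the Players

Since $\omega_t=K/t+K/(K-t)$ and $\sum_i\mu_i=f'$,
$$\sum_iB_i=\sum_{t=1}^{K-1}\frac{f'(p_t)}t+\sum_{t=1}^{K-1}\frac{f'(p_t)}{K-t}.\tag{9}$$
By Lemma 1(b), $|f''|\le n^2\le K$. Hence $f'(p_t)\le K\big(f(p_t)-f(p_{t-1})\big)+1$.

The game is $\eta$-moderate, so $Kf(p_t)\le t/\eta$. Summation by parts, with $f(0)=0$, gives
$$\sum_{t=1}^{K-1}\frac{K\big(f(p_t)-f(p_{t-1})\big)}t=\frac{Kf(p_{K-1})}{K-1}+\sum_{t=1}^{K-2}\frac{Kf(p_t)}{t(t+1)}\le\frac{H_{K-1}}\eta .$$
The first sum in (9) is therefore at most $\ell/\eta+\ell\le2\ell/\eta$. The same argument applied to the function $1-f(1-p)$ bounds the second sum. This completes the proof of Theorem 3. ∎

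## Appendix B: Proofs of the Lower Bounds

Each construction contains $M$ disjoint pairs of players. A uniformly random string $z\in\{0,1\}^M$ says which member of each pair is heavier. Players not used in a construction are null, and can be placed at the end of any ranking.

We decode $z$ from $\tilde\Phi$ by comparing the two estimates in each pair. If the true values in a pair differ by at least $\delta$, then a wrongly decoded bit contributes at least $\delta$ to the total error. We also use the entropy bound
$$\sum_{j\le M/10}\binom Mj\le2^{0.47M}.\tag{10}$$

### B.1 Classical Algorithms

Let $M=\lfloor n/2\rfloor$. Give each pair the weights $1$ and $0$, and set $q=M/2$. The Shapley values in each pair are $1/M$ and $0$. Total error $1/10$ therefore recovers all but at most $M/10$ bits of $z$.

Fix the random choices of the algorithm so that it succeeds on at least $2/3$ of the strings $z$. With $T$ queries it has at most $2^T$ outputs. By (10), each output is correct for at most $2^{0.47M}$ strings. Thus $2^T\ge\frac23\,2^{0.53M}$, which proves Theorem 5(a). ∎

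### B.2 Dependence on $d/\eta$

**Parameters.** Let $m$ be the largest even integer at most $\min\{n,1/(2\eta)\}$. Let $a\ge0$ be the largest even integer such that
$$a+L\le\min\{d,n/m\},\qquad\text{where }L=\binom a{a/2}.$$
We always have $a\le L$, and raising $a$ by two multiplies $L$ by at most four. By maximality, $L\ge\min\{d,n/m\}/8$. Also $L\ge2^{a/2}$, so $a+1\le2\log_2(2d)$.

**The game.** Form disjoint groups of $m$ players each. There are $a$ address groups $G_1,\dots,G_a$, and one data group $D_\alpha$ for each $\alpha\subseteq\{1,\dots,a\}$ of size $a/2$. Split each data group into pairs with weights $2$ and $1$. The number of pairs is
$$M=mL/2=\Omega(\min\{n,d/\eta\}).$$
Write $\alpha(S)=\{j:S\cap G_j\neq\emptyset\}$, and define
$$V_z(S)=\begin{cases}1&\text{if }|\alpha(S)|>a/2,\\ \mathbf 1\big[w(S\cap D_{\alpha(S)})\ge2\big]&\text{if }|\alpha(S)|=a/2,\\ 0&\text{if }|\alpha(S)|<a/2.\end{cases}$$

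This game is monotonic. Each address group is a ranking in any order, and each data group is a ranking in order of decreasing weight. So the game is $d$-ranked. If $d=1$, then $a=0$ and it is a weighted voting game.

Suppose $a\ge2$. A winning coalition meets at least half of the address groups, and a losing one misses at least half. Markov's inequality gives $f(p)\le2mp$ and $1-f(1-p)\le2p$. If $a=0$, both quantities are at most $mp$. In either case the game is $\eta$-moderate.

**Decoding.** Let $i$ and $j$ be the heavy and light members of a pair in $D_\alpha$. For $S\subseteq F\setminus\{i,j\}$, the difference $V_z(S\cup\{i\})-V_z(S\cup\{j\})$ is $1$ when $\alpha(S)=\alpha$ and $S\cap D_\alpha=\emptyset$, and is $0$ otherwise. Put $x=(1-p)^m$. By Lemma 1,
$$\Phi_i-\Phi_j=\int_0^1\big(x(1-x)\big)^{a/2}(1-p)^{m-2}\,dp\ \ge\ \frac1m\int_0^1\big(x(1-x)\big)^{a/2}\,dx=\frac1{2M(a+1)}.$$
The permitted total error is at most $1/(20(a+1))$. A successful run therefore recovers all but at most $M/10$ bits of $z$. Now flip a uniformly random set of at most $M/10$ decoded bits. By (10), the result equals $z$ with probability at least $\frac23\,2^{-0.47M}$.

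**Counting dimensions.** We use the argument of [21]. The value $V_z(S)$ depends on $z$ only when $S$ contains exactly one player of the addressed data group, and then it depends on a single bit. After $T$ queries, with measurements deferred, the state is therefore a vector-valued multilinear polynomial of degree at most $T$ in $z$.

All final states thus lie in a subspace of dimension at most $J=\sum_{j\le T}\binom Mj$. Let $\Pi$ be the projector onto it. A measurement $\{E_z\}$ identifies $z$ with probability at most
$$2^{-M}\sum_z\operatorname{tr}(E_z\Pi)\le2^{-M}J.$$
If $T\le M/10$, then (10) gives $\frac23\le2^{-0.06M}$, which is false for $M\ge10$. If $M<10$, the decoded string must be exact, so at least one query is needed. Hence $T>M/10$, which proves Theorem 5(b). ∎

### B.3 Dependence on $n$

Take the weights of Appendix B.1, with $n$ large, and the quotas
$$q_r=M/4+2rM^{2/3},\qquad1\le r\le R=\lfloor M^{1/3}/4\rfloor.$$
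Call the resulting games $V_{z,r}$. Suppose that an algorithm achieves total error $1/10$ on all of them with $T\le\log n$ queries.

Let $e(S)=\mathbb E_z\,w(S)$, which is half the number of paired players in $S$. Define the reference oracle $O_r(S)=\mathbf 1[e(S)\ge q_r]$. Call $S$ *near* $r$ if $|e(S)-q_r|<M^{2/3}$. Each coalition is near at most one $r$. If $S$ is not near $r$, Hoeffding's inequality gives
$$\Pr_z[V_{z,r}(S)\ne O_r(S)]\le\beta,\qquad\beta=\exp(-2M^{1/3}).$$

Run the algorithm on $O_r$. Let $\pi_r$ be the sum, over its $T$ queries, of the probability that the query register holds a coalition near $r$. The output of this run is independent of $z$. By (10), it is correct for $V_{z,r}$ with probability at most $2^{-0.53M}$ on average over $z$. The final states under $O_r$ and $V_{z,r}$ must therefore be at distance at least $1/2$ on average.

The hybrid argument [22] bounds this distance by $2\sqrt{TP}$, where $P$ is the summed probability, in the run on $O_r$, of querying a coalition on which the two oracles differ. Averaging over $z$ and using concavity,
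$$\tfrac12\le2\sqrt{T(\pi_r+T\beta)}.$$
Since $T^2\beta=o(1)$, we obtain $\pi_r\ge1/(32T)$ for every $r$.

Now stop the run just before a uniformly random query and measure the query register. This reveals $r$ with probability at least $1/(32T^2)$. A query to $O_r$ is a comparison of $r$ with a known number, and two comparisons verify a guess. Amplitude amplification [23] therefore finds $r$, with bounded error, in $O(T)$ rounds of $O(T)$ comparisons each.

Bounded-error quantum search of an ordered list of $R$ items requires $\Omega(\log R)$ comparisons [24]. Hence $T^2=\Omega(\log n)$, which proves Theorem 5(c). ∎
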